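\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{A Weak-Instrument Robust Test That Is Optimal up to a Constant for Every Profile of Instrument Strengths in Gaussian Summary-Data Mendelian Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mendelian randomization (MR) uses many instruments whose strengths are unknown and unequal. The conditional likelihood ratio test is regarded as nearly optimal, but only among rotation-invariant tests, which ignore how strength is spread over the instruments. We construct one exact, unbiased test and compare it with an oracle. The oracle knows the true effect and the list of instrument strengths, but not their order or signs. We assume valid instruments and independent Gaussian summary statistics with known, proportional covariance matrices. For every number $L$ of instruments, every list of strengths, every alternative and every level $\alpha$, if the oracle has power $p>\alpha$, then our test has power at least $p$ with $400/(p-\alpha)^2$ times the sample size. For consistency, any factor larger than one suffices. In contrast, the Anderson--Rubin, Kleibergen and conditional likelihood ratio tests can need a factor of order $\sqrt L/\log L$. Explicit formulas describe the attainable precision, up to constants, and the exact threshold for consistency. Finally, in the same model and for any sign-symmetric class of instrument effects, the threshold for estimating the causal effect equals the threshold for detecting that the instruments are relevant at all.
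\end{abstract}

\section{Introduction}
Mendelian randomization (MR) estimates the effect of an exposure on an outcome by treating genetic variants as instrumental variables (IV). In its two-sample summary-data form, one genome-wide association study (GWAS) supplies the associations of $L$ variants with the exposure, and a second supplies their associations with the outcome. A few variants may be strong instruments. Most are weak or irrelevant, and the investigator does not know which are which.

This paper asks how much can be learned from such instruments, and by which test. Wang and Kang (2019) adapted the Anderson--Rubin test, the Kleibergen test and the conditional likelihood ratio (CLR) test of Moreira (2003) to summary data. Their versions, mrAR, mrK and mrCLR, control size at any instrument strength, and they recommend mrCLR for its power. Their data analysis varies the set of instruments and also multiplies all instrument effects by a common factor $K$, to see where each method stops being informative. This suggests a demanding standard. Fix any profile of instrument strengths, and find the smallest $K$ at which some valid method tailored to that profile becomes informative. Can a single test come close to this value for every profile?

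Existing optimality theory addresses other questions. Andrews, Moreira and Stock (2006) found numerically that CLR is close to the power envelope of two-sided, similar, rotation-invariant tests; see Andrews, Marmer and Yu (2019) for qualifications and Andrews and Stock (2007) for many instruments. The power of such tests depends on the profile only through the concentration parameter $\lambda$. The condition $\lambda/\sqrt L\to\infty$ of Chao and Swanson (2005) and Mikusheva and Sun (2022) is necessary for consistency only in the worst case over profiles. Moreira, Ridder and Sharifvaghefi (2026) show, for general covariances, that the power--size gap of CLR tends to one whenever that of any test can. Their alternatives are also defined through a Euclidean norm.

Other methods do exploit the profile. Belloni et al.\ (2012) use sparsity. Zhao et al.\ (2019), following Lindsay (1985), weight instruments by a fitted spike-and-slab prior. Bickel and Ritov (1987) give asymptotically efficient estimators in the related errors-in-variables model with a fixed latent distribution. We know of no result in this literature that shows one test to be optimal in finite samples for all profiles and alternatives, even up to a constant.

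Our contribution is such a test, which we call mrCD because it is built from the distance to a convex set. It is exact and unbiased in the Gaussian model with known covariances and valid instruments (Theorem~\ref{thm:size}). When the two covariance matrices are also proportional, we prove three results.
\begin{enumerate}
\item Any power $p>\alpha$ that an oracle achieves by knowing the effect and the unordered, unsigned profile is achieved by mrCD at $K=20/(p-\alpha)$. No factor depending on $L$ is paid for adaptation (Theorem~\ref{thm:main}).
\item If the oracle is consistent, then mrCD and an accompanying estimator are consistent at every $K>1$ (Theorem~\ref{thm:sharp}).
\item For any sign-symmetric class of instrument effects, inference on the causal effect and detection of instrument relevance have the same threshold (Theorem~\ref{thm:general}).
\end{enumerate}

The benchmark follows compound decision theory (Robbins, 1951) and competitive testing (Acharya et al., 2011). We also draw on Gaussian signal detection (Ingster, 1997; Baraud, 2002; Donoho and Jin, 2004; Cai and Wu, 2014), and links between detection and recovery are familiar in planted models (Banks et al., 2018). In detection the null hypothesis is a single distribution. Here it has $L$ free parameters, and the alternative can be arbitrarily close to it even when the instruments are strong. We pass between the two problems by convexity in one direction and hypercontractivity in the other. All proofs are in the Appendix.

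\section{Setup and Method}
\subsection{Review: Two-Sample Summary Data in MR}
Let $\widehat\gamma,\widehat\Gamma\in\reals^L$ be the estimated IV-exposure and IV-outcome associations, and let $\beta$ be the exposure effect.

\begin{assumption}\label{as:1}
$\widehat\gamma\sim N(\gamma,\Sigma_\gamma)$ and $\widehat\Gamma\sim N(\beta\gamma,\Sigma_\Gamma)$ are independent. The covariance matrices are known and positive definite, and $\gamma\in\reals^L$ is unrestricted.
\end{assumption}
\begin{assumption}\label{as:2}
$\Sigma_\Gamma=\omega^2\Sigma_\gamma$ for some $\omega>0$.
\end{assumption}

Assumption~\ref{as:1} is the model of Wang and Kang (2019) with the covariances treated as known. Assumption~\ref{as:2} holds in large samples when both studies draw from one population and the errors are homoskedastic. It allows correlated variants and unequal sample sizes, and Section~\ref{sec:adjust} relaxes it.

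For testing $H_0:\beta=\beta_0$, Wang and Kang use
\[
S=(\Sigma_\Gamma+\beta_0^2\Sigma_\gamma)^{-1/2}(\widehat\Gamma-\beta_0\widehat\gamma),\qquad
R=(\beta_0^2\Sigma_\Gamma^{-1}+\Sigma_\gamma^{-1})^{-1/2}(\beta_0\Sigma_\Gamma^{-1}\widehat\Gamma+\Sigma_\gamma^{-1}\widehat\gamma).
\]
These vectors are independent and Gaussian with covariance $I_L$, and $S$ has mean zero under $H_0$. A test has level $\alpha\in(0,1)$ if it rejects with probability at most $\alpha$ under $H_0$ for every $\gamma\in\reals^L$.

Under Assumption~\ref{as:2}, put $X=\Sigma_\gamma^{-1/2}\widehat\gamma$, $Y=\Sigma_\Gamma^{-1/2}\widehat\Gamma$, and
\[
\theta=\arctan(\beta/\omega),\quad \theta_0=\arctan(\beta_0/\omega),\quad \phi=\theta-\theta_0,\quad \mu=\Sigma_\gamma^{-1/2}\gamma/\cos\theta .
\]
Then $R=X\cos\theta_0+Y\sin\theta_0$ and $S=Y\cos\theta_0-X\sin\theta_0$, so that
\begin{equation}\label{eq:model}
R\sim N(\mu\cos\phi,I_L),\qquad S\sim N(\mu\sin\phi,I_L).
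\end{equation}
The one-sample homoskedastic IV model with known reduced-form covariance has the same form. We use $(\beta,\mu)$ as parameters and write $\lambda=\|\mu\|^2$. Multiplying both sample sizes by $K^2$ divides both covariances by $K^2$. This replaces $\mu$ by $K\mu$ and leaves $\phi$ unchanged.

The \emph{profile} of $\mu$ is the unordered list of the $|\mu_j|$. Let $\Pi_\mu$ be the law of $\mu$ after a uniformly random permutation and independent random sign changes. The \emph{profile power} of a test at $(\beta,\mu)$ is its power averaged over $\Pi_\mu$. The oracle may use any level-$\alpha$ test, randomized or not, chosen with knowledge of $\beta$ and the profile.

A procedure is \emph{label-symmetric} if it is unchanged when one signed permutation is applied to both $X$ and $Y$. For uncorrelated variants, this means that it treats their z-scores alike, whatever their order and allele coding. For correlated variants, it refers to the whitened coordinates. The profile power of a label-symmetric test is its ordinary power. Examples include mrAR, mrK, mrCLR, and tests that select or shrink instruments by their z-scores.

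\subsection{A Weak-IV Robust Test for the Exposure Effect}
Throughout, $\xi\sim N(0,I_L)$ and $\zeta\sim N(0,1)$. Call $G:\reals^L\to\reals$ a \emph{contrast} if it is even, convex and $1$-Lipschitz for the Euclidean norm. Each contrast gives a test, as follows.

Let $u(R)$ be the shortest subgradient of $G$ at $R$, rescaled to unit length. If that subgradient is zero, take $u(R)=R/\|R\|$. Fix a sequence $\psi_1=\pi/2,\psi_2,\ldots$ that is dense in $(0,\pi/2]$, and any integer $B\ge1$. Define
\begin{align*}
W_i^\pm&=\frac{G(R\cos\psi_i\pm S\sin\psi_i)-E_\xi\, G(R\cos\psi_i+\xi\sin\psi_i)}{\sin\psi_i},\\
T_G&=\max\Big\{|u(R)^\T S|,\ \max_{i\le B,\,\pm}\big(W_i^\pm-2\sqrt{\log i}\big)\Big\}.
\end{align*}
The \emph{$G$-test} rejects if mrCLR rejects at level $0.9\alpha$ or if $T_G>c(R)$. Here $c(R)$ is the smallest value for which the null rejection probability given $R$ equals $\alpha$. Under Assumption~\ref{as:2} we also define $\widehat\beta_G=\omega\tan\widehat\theta$, where $\widehat\theta$ maximizes $G(X\cos t+Y\sin t)$ over $t\in(-\pi/2,\pi/2]$.

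\begin{theorem}\label{thm:size}
Under Assumption~\ref{as:1}, for every contrast $G$, the value $c(R)$ exists and is at most $t_\alpha=\sqrt{2\log(40/\alpha)}$. The $G$-test rejects with probability exactly $\alpha$ at every point of $H_0$, and with probability at least $\alpha$ at every alternative.
\end{theorem}

If $G$ is the Euclidean norm, then $W_1^\pm$ is an increasing function of mrAR, $\{u(R)^\T S\}^2$ is mrK, and $\widehat\beta_G$ is Wang and Kang's estimator mrLIML. We use a different contrast. Let
\[
g(z)=\int_0^1(1-t)\big(e^{tz^2/4}-1\big)\,dt=\sum_{k\ge1}\frac{(z^2/4)^k}{(k+2)!},\qquad \bar g=Eg(\zeta)\approx0.0523,
\]
and set
\[
A=\Big\{a\in\reals^L:\sum_{j=1}^Lg(a_j)\le L\bar g\Big\},\qquad G_0(z)=\min_{a\in A}\|z-a\|.
\]
We define mrCD as the $G_0$-test and put $\widehat\beta_{\rm mrCD}=\widehat\beta_{G_0}$.

The function $g$ is quadratic near zero, and $g(z)\sim16z^{-4}e^{z^2/4}$ as $|z|\to\infty$. It therefore responds both to many small effects and to a few large ones. Scores with similar growth were used for sparse detection by Hu et al.\ (2023). For $z\notin A$, the nearest point of $A$ solves $a_j+\eta g'(a_j)/2=z_j$ with one multiplier $\eta$, so $G_0$ needs only scalar root-finding. The centerings and $c(R)$ can be found by simulating $S$ with $R$ held fixed.

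\subsection{Finite-Sample Optimality}
Define $\Delta_G(m)=EG(m+\xi)-EG(\xi)$. This measures how well $G$ distinguishes instruments with mean $m$ from noise. The first lemma converts it into power for $\beta$.

\begin{lem}\label{lem:upper}
Suppose Assumptions~\ref{as:1}--\ref{as:2} hold and $G$ is a contrast.
\begin{enumerate}
\item[(a)] The Type II error of the $G$-test is at most
$\exp\big[-\{2|\sin\phi|\,\Delta_G(\mu/2)-t_\alpha\}_+^2/10\big]$.
\item[(b)] Let $L,\mu,G$ vary along a sequence, with $\alpha$, $\omega$ and $\beta\ne\beta_0$ fixed and $B\to\infty$. If $\Delta_G(\mu/k)\to\infty$ for some fixed $k>1$, then the power tends to one and $\widehat\beta_G\to\beta$ in probability.
\end{enumerate}
\end{lem}

The second lemma is a converse. For a finitely supported prior $\Pi$ on $\reals^L$, let $P_\Pi$ be the law of $\nu+\xi$ with $\nu\sim\Pi$ independent of $\xi$. Let $P_0=N(0,I_L)$ and $D(\Pi)=\KL(P_\Pi\|P_0)$. Write $K\Pi$ for the law of $K\nu$.

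\begin{lem}\label{lem:lower}
Suppose Assumptions~\ref{as:1}--\ref{as:2} hold. If a level-$\alpha$ test has average power $p>\alpha$ at $\beta$ when $\mu\sim\Pi$, then
\begin{equation}\label{eq:lower}
(p-\alpha)^2\log\Big\{1+\frac1{\alpha(1-p)}\Big\}\le\frac23\sin^2\phi\;D(2\Pi).
\end{equation}
\end{lem}

The main step is that the single contrast $G_0$ closes the gap between these lemmas for all profiles. Define the \emph{effective concentration}
\begin{equation}\label{eq:Lambda}
\Lambda(\mu)=\min_{a\in\reals^L}\Big[\|\mu-a\|^2+\frac2L\Big\{\sum_{j=1}^L\big(e^{a_j^2}-1\big)\Big\}^2\Big].
\end{equation}
The vector $a$ is the part of $\mu$ that is hidden in the noise. It contributes only through the pooled second term, while the remainder contributes its full squared length.

\begin{lem}\label{lem:link}
For all $L$ and $\mu$, we have $D(\Pi_\mu)\le\Lambda(\mu)$ and $\Delta_{G_0}(5\mu)\ge4\sqrt{\Lambda(\mu)}-2$.
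\end{lem}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:1}--\ref{as:2} hold, and let $L,\mu,\beta,\beta_0,\alpha,B$ be arbitrary.
\begin{enumerate}
\item[(a)] If a level-$\alpha$ test has profile power $p>\alpha$ at $(\beta,\mu)$, then
\[
(p-\alpha)^2\log\Big\{1+\frac1{\alpha(1-p)}\Big\}\le\frac23\sin^2\phi\;\Lambda(2\mu).
\]
\item[(b)] The Type II error of mrCD at $(\beta,\mu)$ is at most
\[
\exp\Big[-\tfrac1{10}\big\{8|\sin\phi|\sqrt{\Lambda(\mu/10)}-4-t_\alpha\big\}_+^2\Big].
\]
\item[(c)] If some level-$\alpha$ test has profile power $p>\alpha$ at $(\beta,\mu)$, then mrCD has power at least $p$ at $(\beta,K\mu)$ for every $K\ge20/(p-\alpha)$.
\end{enumerate}
\end{theorem}

The factor in (c) does not grow as $\alpha\to0$ or $p\to1$, so it also covers the small levels used in phenome-wide scans.

Inverting mrCD gives a confidence set $\mathcal C$ with exact coverage. Valid sets must sometimes be unbounded (Dufour, 1997), so we measure a set by its \emph{angular length}, the Lebesgue measure of its image under $\beta_0\mapsto\theta_0$.

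\begin{cor}\label{cor:ci}
Suppose Assumptions~\ref{as:1}--\ref{as:2} hold. Let $\mathcal C'$ be any measurable, label-symmetric confidence set with coverage at least $1-\alpha$ at all parameter values.
\begin{enumerate}
\item[(a)] For $0<\epsilon<1-\alpha$, $K\ge20/\epsilon$ and all $\beta,\mu,\beta_0$,
\[
P_{\beta,K\mu}(\beta_0\in\mathcal C)\le\frac{1-\alpha}{1-\alpha-\epsilon}\,P_{\beta,\mu}(\beta_0\in\mathcal C').
\]
\item[(b)] At $(\beta,\mu)$, the expected angular length of $\mathcal C'$ is at least $c_\alpha\{1+\Lambda(2\mu)\}^{-1/2}$, and that of $\mathcal C$ is at most $C_\alpha\{1+\Lambda(\mu/10)\}^{-1/2}$. The positive constants depend only on $\alpha$.
\end{enumerate}
\end{cor}

\subsection{The Exact Threshold for Consistency}
For consistency, the constant in Theorem~\ref{thm:main} can be replaced by any number above one. Let $\tau=\sqrt{2\log L}$ and
\[
\Psi(\mu)=\sum_{j=1}^Lq(|\mu_j|),\qquad
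q(s)=\begin{cases}L^{-1/2}\big[\exp\{s^2/2-(2s-\tau)_+^2/4\}-1\big],&0\le s\le\tau,\\ s^2,&s>\tau.\end{cases}
\]

\begin{theorem}\label{thm:sharp}
Suppose Assumptions~\ref{as:1}--\ref{as:2} hold. Let $(L,\mu)$ vary along any sequence, with $\alpha$ and $\omega$ fixed and $B\to\infty$.
\begin{enumerate}
\item[(a)] If $\Psi(\mu)$ is bounded, then the profile power of any sequence of level-$\alpha$ tests is bounded away from one. Moreover, no label-symmetric estimator is consistent at both $(\beta_1,\mu)$ and $(\beta_2,\mu)$ for fixed $\beta_1\ne\beta_2$.
\item[(b)] If $\Psi(\mu)\to\infty$, then for all fixed $K>1$ and $\beta\neq\beta_0$, at $(\beta,K\mu)$ the power of mrCD tends to one and $\widehat\beta_{\rm mrCD}\to\beta$ in probability.
\end{enumerate}
In particular, if the oracle's power tends to one at $\mu$, then that of mrCD tends to one at $K\mu$ for every $K>1$.
\end{theorem}

The theorem imposes no sparsity, boundedness or convergence condition on the profile.

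\subsection{Arbitrary Classes of Instrument Effects}
An investigator may have information that is not label-symmetric, such as functional annotations. We represent it by a nonempty set $\Theta=-\Theta\subset\reals^L$ on which power is wanted. Tests must still have level $\alpha$ for all $\gamma$. Let $D(\Theta)$ be the infimum of $D(\Pi)$ over finitely supported priors on $\Theta$.

\begin{theorem}\label{thm:general}
Suppose Assumptions~\ref{as:1}--\ref{as:2} hold.
\begin{enumerate}
\item[(a)] A level-$\alpha$ test with power at least $p>\alpha$ at $\beta$ for all $\mu\in\Theta$ satisfies \eqref{eq:lower} with $D(2\Theta)$ in place of $D(2\Pi)$. Conversely, there is a contrast $G$, depending only on $\Theta$, whose test has Type II error at most
\[
\exp\Big[-\tfrac1{10}\big\{c|\sin\phi|\sqrt{D(\Theta)}-C-t_\alpha\big\}_+^2\Big]
\]
for all $\mu\in4\Theta$ and all $\beta,\beta_0,\alpha$. The constants $c,C>0$ are universal.
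\item[(b)] For a sequence of such classes, with $\alpha$, $\omega$ and $\beta_0$ fixed, the following are equivalent.
\begin{enumerate}
\item[(i)] For every $K>1$, one observation from $N(\mu,I_L)$ distinguishes $\mu=0$ from $\mu\in K\Theta$ with both worst-case errors tending to zero.
\item[(ii)] For every $K>1$, some estimator is consistent at each $\beta$, uniformly over $\mu\in K\Theta$.
\item[(iii)] For every $K>1$, some level-$\alpha$ test has power tending to one at each $\beta\ne\beta_0$, uniformly over $\mu\in K\Theta$.
\item[(iv)] For every $K>1$, $D(K\Theta)\to\infty$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Every sharp threshold for consistent Gaussian signal detection over a sign-symmetric class is therefore also a sharp weak-instrument threshold.

\subsection{Adjusting for Non-Proportional Covariances}\label{sec:adjust}
By Theorem~\ref{thm:size}, mrCD is exact without Assumption~\ref{as:2}. A randomized adjustment also preserves the finite-sample comparison. Choose $\omega>0$ and $\kappa\ge1$ with $\omega^2\Sigma_\gamma\preceq\Sigma_\Gamma\preceq\kappa^2\omega^2\Sigma_\gamma$. Add independent Gaussian noise to $\widehat\gamma$ and $\widehat\Gamma$ to raise their covariances to $\kappa^2\Sigma_\gamma$ and $\kappa^2\omega^2\Sigma_\gamma$, and then apply mrCD.

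\begin{cor}\label{cor:kappa}
Under Assumption~\ref{as:1}, the adjusted test is exact. Suppose some level-$\alpha$ test has power $p>\alpha$ at $\beta$, averaged over signed permutations of $\Sigma_\gamma^{-1/2}\gamma$. Then the adjusted test has power at least $p$ once both sample sizes are multiplied by at least $400\kappa^2/(p-\alpha)^2$.
\end{cor}

\section{Examples}
\subsection{Equally Strong Instruments}
If every $\mu_j^2$ equals $\lambda/L$, convexity and symmetry reduce \eqref{eq:Lambda} to a scalar problem, and $\Lambda(\mu)$ is of order $\lambda^2/(L+\lambda)$. This recovers the classical condition $\lambda/\sqrt L\to\infty$.

A rotation-invariant test has the same power at all $\mu$ of a given length. We may therefore apply Theorem~\ref{thm:main}(a) at the flat profile, whatever the true profile is. Taking $a=2\mu$ in $\Lambda(2\mu)$ shows that mrAR, mrK and mrCLR, computed from all $L$ instruments, always have power at most
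\begin{equation}\label{eq:rot}
\alpha+\sqrt{2L}\,\big(e^{4\lambda/L}-1\big).
\end{equation}

\subsection{One Relevant Instrument}
Let $\mu_1^2=3\log L$, let the other entries be zero, and let $L\to\infty$. Theorem~\ref{thm:sharp}(b), applied at $\mu_1^2=2.5\log L$, shows that mrCD is consistent. By \eqref{eq:rot}, the power of the three classical tests tends to $\alpha$. It still does so after the sample sizes are multiplied by any factor that is $o(\sqrt L/\log L)$.

\subsection{Many Instruments Below the Significance Threshold}
Let $\lceil L^{1-b}\rceil$ instruments have $\mu_j^2=2r\log L$, where $1/2<b<1$, and let the rest be irrelevant. Evaluating $\Psi$ as $L\to\infty$ shows that mrCD is consistent if $r>r^*(b)$, and that no valid label-symmetric test is consistent if $r<r^*(b)$. Here
\[
r^*(b)=\begin{cases}b-1/2,&b\le3/4,\\(1-\sqrt{1-b})^2,&b>3/4,\end{cases}
\]
which is the detection boundary of Ingster (1997) and Donoho and Jin (2004). Since $r^*(b)<1$, the causal effect can be estimated consistently while every $|\mu_j|$ is below the Bonferroni threshold $\sqrt{2\log L}$. Because $\lambda=o(\sqrt L)$, the power of the three classical tests tends to $\alpha$ for every fixed $r$.

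\section{Summary, Limitations, and Recommendations}
Under Assumptions~\ref{as:1}--\ref{as:2}, not knowing the profile of instrument strengths costs at most a factor $400/(p-\alpha)^2$ in sample size. It does not move the threshold for consistency. Up to constants and rescaling, the attainable precision is governed by $\Lambda$, which can be large while the first-stage $F$ statistic is close to one.

The finite-sample constant is large. We have not optimized it or studied the test by simulation, and we do not claim exact local efficiency. The results assume valid instruments and exactly Gaussian statistics with known covariances. Without proportional covariances, the power guarantee uses randomization and depends on $\kappa$. The contrast in Theorem~\ref{thm:general} may be hard to compute. An independent selection GWAS supplies information about labels that the oracle of Theorem~\ref{thm:main} does not have; that theorem then applies to the selected variants, conditionally on the selection.

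The theory supports using mrCD when many plausibly valid instruments may differ greatly in strength. Its risk relative to current practice is limited, since at level $0.05$ it rejects whenever mrCLR rejects at level $0.045$. It does not replace checks for pleiotropy.

\appendix
\section{Appendix: Proofs}
\subsection{Gaussian Inequalities}
We use the following published results. Here $\Phi$ is the standard normal distribution function.

\smallskip\noindent\textbf{(G1)} If $h$ is $c$-Lipschitz, then $\operatorname{Var}h(\xi)\le c^2$ and $P\{h(\xi)-Eh(\xi)\ge t\}\le e^{-t^2/(2c^2)}$ for $t\ge0$ (Boucheron, Lugosi and Massart, 2013).

\smallskip\noindent\textbf{(G2)} If $h$ is convex and nonconstant, then $(z,t)\mapsto\Phi^{-1}[P\{h(z+\xi)\le t\}]$ is concave. This is the inequality of Ehrhard (1983) applied to translated sublevel sets. Also, $P\{h(\xi)\le Eh(\xi)\}\ge1/2$ (Kwapie\'n, 1994).

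\smallskip\noindent\textbf{(G3)} Let $\ell>0$ be a density with respect to $P_0$, and let $\Ent\ell=E\{\ell(\xi)\log\ell(\xi)\}$. For $0\le\rho<1$, let $U_\rho\ell(z)=E\ell(\rho z+\sqrt{1-\rho^2}\,\xi)$. If $V$ has density $\ell$, then $\rho V+\sqrt{1-\rho^2}\,\xi$ has density $U_\rho\ell$. We have
\begin{equation}\label{eq:hyper}
\Ent(U_\rho\ell)\le\rho^2\Ent\ell,\qquad -E\log U_\rho\ell(\xi)\le\frac{\rho^2}{1-\rho^2}\Ent\ell .
\end{equation}
The first bound is the entropy decay equivalent to the logarithmic Sobolev inequality of Gross (1975). For the second, reverse hypercontractivity (Borell, 1982) gives $E\log U_\rho\ell\ge(1-\rho^2)^{-1}\log E\ell^{1-\rho^2}$. Jensen's inequality under $\ell\,dP_0$ then gives $\log E\ell^{1-\rho^2}\ge-\rho^2\Ent\ell$.

\smallskip
We also need a bound for a uniform random permutation $\sigma$ and numbers $f_j\ge0$ with average $\bar f$. Let $e_k$ be the $k$th elementary symmetric polynomial. Maclaurin's inequality $e_k(f)\le\binom Lk\bar f^k$ gives
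\begin{equation}\label{eq:perm}
E\prod_j(1+f_jf_{\sigma(j)})=\sum_{k=0}^L\frac{e_k(f)^2}{\binom Lk}\le(1+\bar f^2)^L\le\exp\Big\{\frac1L\Big(\sum_jf_j\Big)^2\Big\}.
\end{equation}
See Han and Niles-Weed (2024) for finer bounds of this kind on permutation mixtures.

\subsection{Proof of Theorem 1}
Fix $R$. The statistic $T_G$ is even and convex in $S$. So is the mrCLR statistic, which equals the squared operator norm of the matrix $[S\ R]$ minus $\|R\|^2$.

Jensen's inequality gives $W_i^\pm\le0$ at $S=0$, so the minimum of $T_G$ is zero. The set $\{T_G=0\}$ lies in a hyperplane, and each higher level set lies in the boundary of a convex set. Thus $T_G$ has no atoms. The conditional null rejection probability therefore decreases continuously from $1$ to $0.9\alpha$ as the critical value goes from $0$ to $\infty$. Hence $c(R)$ exists and the size is exactly $\alpha$.

Under $H_0$, each $W_i^\pm$ is $1$-Lipschitz in $S$ with conditional mean zero. Also $W_1^+=W_1^-$ and $u(R)^\T S\sim N(0,1)$. By (G1),
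\[
P(T_G>t\mid R)\le\Big(2+2\sum_{i\ge2}i^{-2}\Big)e^{-t^2/2}\le4e^{-t^2/2}.
\]
At $t=t_\alpha$ the right side is $\alpha/10$, so $c(R)\le t_\alpha$.

Given $R$, the acceptance region is symmetric and convex in $S$. By Anderson (1955), its probability is largest when $S$ has mean zero. This proves unbiasedness. \qed

\subsection{Proof of Lemma 1}
The function $\Delta=\Delta_G$ is even and convex with $\Delta(0)=0$. So it is nonnegative, and
\begin{equation}\label{eq:scale}
\Delta(tm)\ge|t|\Delta(m)\quad\text{for }|t|\ge1 .
\end{equation}

(a) Suppose first that $\sin^2\phi\ge1/2$. Then $W_1^+=G(S)-EG(\xi)$ is $1$-Lipschitz, with mean $\Delta(\mu\sin\phi)\ge2|\sin\phi|\Delta(\mu/2)$. Acceptance implies $W_1^+\le t_\alpha$, and (G1) gives the bound.

Now suppose that $\sin^2\phi<1/2$. Write $R=m+\xi$ with $m=\mu\cos\phi$. Every subgradient $w$ of $G$ at $R$ has $\|w\|\le1$ and
\[
w^\T m\ge G(m+\xi)-G(\xi)=:V .
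\]
If $V>0$, then $w\neq0$ and rescaling $w$ to unit length does not decrease $w^\T m$. So $|u(R)^\T m|\ge V$ in all cases. Given $R$, the variable $u(R)^\T S$ is normal with mean $\tan\phi\;u(R)^\T m$ and variance one. Therefore
\[
|u(R)^\T S|\ge|\tan\phi|\,V+\zeta
\]
for a standard normal $\zeta$ independent of $\xi$. The right side is $\sqrt5$-Lipschitz in $(\xi,\zeta)$. Its mean is $|\tan\phi|\Delta(\mu\cos\phi)\ge2|\sin\phi|\Delta(\mu/2)$. Apply (G1) again.

(b) Let $\phi'\in(0,\pi/2]$ satisfy $\sin\phi'=|\sin\phi|$. Fix $i$ with $c_i:=\cos(\psi_i-\phi')\ge1/k$, and put $d_i=\cos\psi_i\cos\phi'<c_i$. For one choice of sign, $W_i^\pm\sin\psi_i$ has mean
\[
\Delta(c_i\mu)-\Delta(d_i\mu)\ge(1-d_i/c_i)\,\Delta(\mu/k)\to\infty
\]
and variance at most $4$. Eventually $B\ge i$, so the power tends to one.

For the estimator, write $X\cos(\theta+t)+Y\sin(\theta+t)=\mu\cos t+\xi_t$. Here $\xi_t=\xi\cos t+\xi'\sin t$, with $\xi,\xi'$ independent standard Gaussian vectors. Fix $c\in(0,1)$. If $|\cos t|\le c$, then convexity, evenness and $\xi_{t+\pi}=-\xi_t$ give
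\[
G(\mu\cos t+\xi_t)\le\max_\pm G(\pm c\mu+\xi_t)\le Z:=\max_{0\le s\le2\pi}G(c\mu+\xi_s).
\]
We bound $EZ$ by the rotation argument in Pisier (1986). The path $s\mapsto G(c\mu+\xi_s)$ is Lipschitz. Almost surely its derivative is $\nabla G(c\mu+\xi_s)^\T\xi_{s+\pi/2}$ for almost every $s$. Since $\xi_{s+\pi/2}$ is independent of $\xi_s$, this derivative has absolute mean at most one. Thus $EZ\le EG(c\mu+\xi)+2\pi$.

It follows that $G(\mu+\xi)-Z$ has mean at least $(1-c)\Delta(\mu)-2\pi\to\infty$ and variance at most $4$. Hence $P\{|\cos(\widehat\theta-\theta)|\le c\}\to0$ for every $c<1$, which proves consistency. \qed

\subsection{Proof of Lemma 2}
Let $\nu\sim\Pi$ and let $\xi_1,\xi_2,\xi_3$ be independent standard Gaussian vectors. Choose $h$ with $h^2=3+\sin^2\phi$ and $\rho:=\sin\phi/h\ge0$. The data under the averaged alternative can be generated as
\[
R=\nu\cos\phi+\xi_1,\qquad S^*=h\nu+\xi_2,\qquad S=\rho S^*+\sqrt{1-\rho^2}\,\xi_3 .
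\]
Let $\ell_R$ be the conditional density of $S^*$ given $R$, with respect to $P_0$. Since $\cos^2\phi+h^2=4$, a rotation maps $(R,S^*)$ to a pair with law $P_{2\Pi}\otimes P_0$. The chain rule for relative entropy gives $E\Ent\ell_R\le D(2\Pi)$.

Let $P$ be the law of $(R,S)$, and let $Q$ be the product of the law of $R$ and $P_0$. Then $dP/dQ=U_\rho\ell_R(S)$. Since $\rho^2\le\rho^2/(1-\rho^2)=\sin^2\phi/3$, the bounds \eqref{eq:hyper} give
\[
\KL(P\|Q)+\KL(Q\|P)\le\tfrac23\sin^2\phi\;D(2\Pi).
\]
The law $Q$ is a mixture of null distributions, so the test rejects under $Q$ with probability at most $\alpha$. By data processing, the left side is at least
\[
(p-\alpha)\log\frac{p(1-\alpha)}{\alpha(1-p)}=(p-\alpha)\log\Big\{1+\frac{p-\alpha}{\alpha(1-p)}\Big\}.
\]
Finally, $\log(1+\epsilon y)\ge\epsilon\log(1+y)$ for $\epsilon\in[0,1]$ and $y\ge0$. \qed

\subsection{Proof of Lemma 3}
\emph{The bound on $D$.} Fix $a$, and let $O$ be a uniform signed permutation matrix. Put $X_1=\sqrt2\,Oa+\xi_1$ and $X_2=\sqrt2\,O(\mu-a)+\xi_2$. Then $(X_1+X_2)/\sqrt2$ has law $P_{\Pi_\mu}$. Data processing, the chain rule and convexity of relative entropy give
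\[
D(\Pi_\mu)\le D(\Pi_{\sqrt2a})+\|\mu-a\|^2 .
\]
Relative entropy is at most the logarithm of the second moment of the likelihood ratio, so
\[
D(\Pi_{\sqrt2a})\le\log E\prod_j\cosh(2a_ja_{\sigma(j)}).
\]
Applying Cauchy--Schwarz to the power series gives
\[
\cosh(2st)-1\le2\sinh(s^2)\sinh(t^2)\le2(e^{s^2}-1)(e^{t^2}-1).
\]
Use \eqref{eq:perm} with $f_j=\sqrt2(e^{a_j^2}-1)$, and minimize over $a$.

\smallskip
\emph{The bound on $\Delta_{G_0}$.} By (G2), $P_0(A)\ge1/2$. So $G_0(\xi)$ has median zero, and its variance is at most one, whence $EG_0(\xi)\le1$. Using (G1) once more,
\begin{equation}\label{eq:second}
\Delta_{G_0}(m)\ge\{EG_0(m+\xi)^2\}^{1/2}-2 .
\end{equation}
Let $v=Eg'(\zeta)^2$. Minkowski's and Jensen's inequalities, applied to the integral defining $g$, give
\begin{equation}\label{eq:g}
\sqrt v\le\int_0^1\frac t2(1-t)^{1/4}\,dt=\frac8{45},\qquad g(z)\ge\tfrac12\big(e^{z^2/12}-1\big).
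\end{equation}
For $\eta\ge0$ and scalar $z$, define
\[
M(z)=\min_{a\in\reals}\{(z-a)^2+\eta g(a)\},\qquad H(z)=EM(z+\zeta)-EM(\zeta).
\]
The constraint defining $A$ gives $G_0(z)^2\ge\sum_jM(z_j)-\eta L\bar g$ for $z\in\reals^L$. The tangent bound $g(a)\ge g(z)+g'(z)(a-z)$ gives $M\ge\eta g-\eta^2g'^2/4$, so $EM(\zeta)\ge\eta\bar g-\eta^2v/4$. Therefore
\begin{equation}\label{eq:dual}
EG_0(m+\xi)^2\ge\sum_jH(m_j)-L\eta^2v/4 .
\end{equation}

We claim that
\begin{equation}\label{eq:HM}
H\ge M .
\end{equation}
The minimizer $a(z)$ solves $z=a+\eta g'(a)/2$, so it is odd and increasing. We have $M'(z)=2\{z-a(z)\}$ and $M''(z)=2-2/\{1+\eta g''(a(z))/2\}$. Since $g''$ is even and increasing on $[0,\infty)$, the function $M''$ is even and nondecreasing there. For $z,t\ge0$, the derivative of $M'(z+t)+M'(z-t)$ in $t$ is thus nonnegative. This gives $H'(z)=EM'(z+\zeta)\ge M'(z)$ for $z\ge0$. Both functions are even and vanish at zero, which proves \eqref{eq:HM}.

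Let $a^*$ minimize $\|m-a\|^2+\{\sum_jg(a_j)\}^2/(Lv)$, and choose $\eta=2\sum_jg(a_j^*)/(Lv)$. The first-order conditions show that $a_j^*$ attains $M(m_j)$. By \eqref{eq:dual} and \eqref{eq:HM},
\[
EG_0(m+\xi)^2\ge\|m-a^*\|^2+\frac1{Lv}\Big\{\sum_jg(a_j^*)\Big\}^2 .
\]
Take $m=5\mu$ and write $a^*=5a$. By \eqref{eq:g}, $g(5s)\ge\frac{25}{24}(e^{s^2}-1)$, and $(\frac{25}{24}\cdot\frac{45}8)^2>32$. So the right side is at least $16\Lambda(\mu)$, and \eqref{eq:second} completes the proof. \qed

\subsection{Proof of Theorem 2 and Corollaries 1 and 2}
Part (a) follows from Lemmas~\ref{lem:lower} and~\ref{lem:link}. Part (b) follows from Lemmas~\ref{lem:upper}(a) and~\ref{lem:link}.

For (c), substituting $Ja$ for $a$ in \eqref{eq:Lambda} shows that $\Lambda(J\mu)\ge J^2\Lambda(\mu)$ for $J\ge1$. Let $x=\log[1+1/\{\alpha(1-p)\}]$. Since $\alpha(1-p)\le1/4$, we have $x\ge\log5$. Taking $J=K/20\ge1$ and using (a),
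\[
8|\sin\phi|\sqrt{\Lambda(K\mu/10)}\ge\frac{8K}{20}(p-\alpha)\sqrt{3x/2}\ge9.7\sqrt x .
\]
On the other hand, Cauchy--Schwarz and $x\ge\log5$ give
\[
4+t_\alpha+\sqrt{10\log\{1/(1-p)\}}\le4+\sqrt{12(x+\log40)}\le9.5\sqrt x .
\]
By (b), the Type II error at $K\mu$ is at most $1-p$.

For Corollary~\ref{cor:ci}(a), let $p=P_{\beta,\mu}(\beta_0\notin\mathcal C')$. If $p\ge\alpha+\epsilon$, apply Theorem~\ref{thm:main}(c). Otherwise $1-p>1-\alpha-\epsilon$, while unbiasedness gives $P_{\beta,K\mu}(\beta_0\in\mathcal C)\le1-\alpha$.

For Corollary~\ref{cor:ci}(b), expected angular length is the integral over $\theta_0$ of the probability of containing $\beta_0$ (Pratt, 1961). This integral covers one full period of $|\sin\phi|$. For $\mathcal C'$, Theorem~\ref{thm:main}(a) bounds the integrand below by $\{1-\alpha-|\sin\phi|\sqrt{\Lambda(2\mu)}\}_+$. For $\mathcal C$, Theorem~\ref{thm:main}(b) bounds it above. Integrate both bounds, using $2|\phi|/\pi\le|\sin\phi|\le|\phi|$ on $[-\pi/2,\pi/2]$.

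For Corollary~\ref{cor:kappa}, consider the proportional model with covariances $(\Sigma_\gamma,\omega^2\Sigma_\gamma)$ and strength vector $\mu$. Adding noise to its data reproduces the original model, so it admits a level-$\alpha$ test with profile power $p$. With $K^2$ times the sample sizes, the adjusted data follow the proportional model with strength vector $K\mu/\kappa$. Apply Theorems~\ref{thm:size} and~\ref{thm:main}(c). \qed

\subsection{Proof of Theorem 3}
We begin with an observation that is also used for Theorem~\ref{thm:general}.

\smallskip\noindent\textbf{(C)} \emph{Let $\ell=dP_\Pi/dP_0$ along a sequence of priors, and suppose $1/\ell(\xi)$ is bounded in probability. Then the $\Pi$-average power of level-$\alpha$ tests is bounded away from one, and no estimator is consistent under $\Pi$ at two values of $\beta$.}

\smallskip
To see this, let $Q_\beta$ be the law of $(X,Y)$ when $\mu\sim\Pi$, and let $Q_*$ be its law when $\gamma=0$. Then $dQ_\beta/dQ_*=\ell(X\cos\theta+Y\sin\theta)$. For every event $\mathcal E$ and $\delta>0$,
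\[
Q_*(\mathcal E)\le P\{\ell(\xi)\le\delta\}+Q_\beta(\mathcal E)/\delta .
\]
Acceptance has $Q_*$-probability at least $1-\alpha$, which gives the first claim. An estimator consistent at two values would converge to both under $Q_*$, which gives the second.

\smallskip
(a) We verify the hypothesis of (C) for $\Pi_\mu$, and may pass to subsequences. If $L$ is bounded, then so is $\|\mu\|$. The hypothesis then holds because $\ell\ge e^{-\|\mu\|^2/2}$ by sign symmetry. So assume $L\to\infty$ and $\mu\ne0$. Eventually $\tau\ge2$, and all $|\mu_j|\le\tau$ because $\Psi$ is bounded.

We use a truncated second moment, as in Ingster (1997). Let $\ell_s(z)=e^{-s^2/2}\cosh(sz)$ and
\[
f(s)^2=E\big[\{\ell_s(\zeta)-1\}^2;\,|\zeta|\le\tau\big],\qquad r(s)=P(|s+\zeta|>\tau).
\]
For $0\le s\le\tau$, we claim that
\begin{equation}\label{eq:trunc}
f(s)\le8\sqrt L\,q(s),\qquad r(s)\le L^{-1}+5q(s).
\end{equation}
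If $s\le1$, then $E\{\ell_s(\zeta)-1\}^2=\cosh(s^2)-1\le s^4$ and $q(s)\ge s^2/(2\sqrt L)$. Also $r(0)\le1/L$, and Cauchy--Schwarz gives $r(s)\le r(0)+s^2\sqrt{r(0)}$. These imply \eqref{eq:trunc}.

If $1<s\le\tau$, put $y=s^2/2-(2s-\tau)_+^2/4$. Then $y\ge1/4$, so $q(s)\ge e^y/(5\sqrt L)$. The claim follows from
\[
f(s)^2\le1+e^{s^2}\Phi(\tau-2s)\le2e^{2y},\qquad r(s)\le e^{-(\tau-s)^2/2}\le e^y/\sqrt L .
\]

Let $\tilde\ell(z)=\ell(z)1\{\max_j|z_j|\le\tau\}$. Since $r(s)\le3/4$ for $s\le\tau$,
\[
E\tilde\ell(\xi)=\prod_j\{1-r(|\mu_j|)\}\ge e^{-2-10\Psi(\mu)} .
\]
Expanding around one and using $r(s)\ge r(0)$ gives $E[\ell_s(\zeta)\ell_t(\zeta);|\zeta|\le\tau]\le1+f(s)f(t)$. By \eqref{eq:perm} and \eqref{eq:trunc}, $E\tilde\ell(\xi)^2\le e^{64\Psi(\mu)^2}$.

The Paley--Zygmund inequality now gives fixed $t_1$ and $c\in(0,1)$ with $P\{\log\ell(\xi)\le t_1\}\le1-c$. Markov's inequality gives a fixed $t_2>t_1$ with $P\{\log\ell(\xi)\le t_2\}\ge1-c/2$. The function $\log\ell$ is convex, so by (G2) the map $t\mapsto\Phi^{-1}[P\{\log\ell(\xi)\le t\}]$ is concave. It increases by at least a fixed amount between $t_1$ and $t_2$. It therefore tends to $-\infty$ as $t\to-\infty$, uniformly along the sequence. This is the hypothesis of (C).

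\smallskip
(b) Take $\eta=L^{-1/2}=e^{-\tau^2/4}$ in the definitions of $M$ and $H$. We show that for each $\epsilon\in(0,1/2]$ there is $c_\epsilon>0$ with
\begin{equation}\label{eq:Hq}
H\{(1+2\epsilon)s\}\ge c_\epsilon\,q(s)\qquad\text{for all }s\ge0\text{ and all }L .
\end{equation}
Then \eqref{eq:second} and \eqref{eq:dual} give $\Delta_{G_0}\{(1+2\epsilon)\mu\}\to\infty$. Lemma~\ref{lem:upper}(b) finishes the proof once $1+2\epsilon<K$.

Separating the cases $a\le z$ and $a>z$ in the definition of $M$ gives
\begin{equation}\label{eq:Mlow}
M(z+t)\ge\min\{t^2,\eta g(z)\}\qquad(z,t\ge0).
\end{equation}
Let $s_0\ge2/\epsilon$ be a large constant depending only on $\epsilon$. Recall that $g(z)\sim16z^{-4}e^{z^2/4}$.

\emph{Case 1: $s\le s_0$.} By \eqref{eq:HM}, \eqref{eq:Mlow} and $g(z)\ge z^2/24$, the left side of \eqref{eq:Hq} is at least $\eta s^2/96$. Also $q(s)\le C\eta s^2$, with $C$ depending only on $s_0$. When $s>\tau$, this holds because then $\eta\ge e^{-s_0^2/4}$.

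\emph{Case 2: $s>s_0$ and $(1+\epsilon)s\ge\tau$.} Here $q(s)\le s^2$ and $\eta\ge e^{-(1+\epsilon)^2s^2/4}$. By \eqref{eq:HM} and \eqref{eq:Mlow}, the left side is at least
\[
\min\big[\epsilon^2s^2/4,\ \eta\,g\{(1+3\epsilon/2)s\}\big],
\]
which equals $\epsilon^2s^2/4$ when $s_0$ is large.

\emph{Case 3: $s>s_0$ and $(1+\epsilon)s<\tau$.} Put $z=\min(2s,\tau)$ and $x=z-s\in[\epsilon s,s]$. Then $y:=z^2/4-x^2/2\ge0$ and $q(s)=\eta(e^y-1)$. Since $\eta g(z)\le1$, \eqref{eq:Mlow} gives $M\ge\eta g(z)$ on $[z+1,\infty)$. Because $\epsilon s\ge2$,
\[
P\{(1+2\epsilon)s+\zeta\ge z+1\}\ge P(\zeta\ge x-\epsilon s-1)\ge\frac{e^{-(x-\epsilon s)^2/2}}{\sqrt{2\pi}}\ge\frac{e^{-x^2/2+\epsilon^2s^2/2}}{\sqrt{2\pi}} .
\]
As $s\le z\le2s$, the factor $e^{\epsilon^2s^2/2}$ outweighs the polynomial factor in $g(z)$. For large $s_0$ we obtain $EM\{(1+2\epsilon)s+\zeta\}\ge2\eta e^y$. Since $EM(\zeta)\le\eta\bar g\le\eta e^y$, the left side of \eqref{eq:Hq} is at least $\eta e^y\ge q(s)$.

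\smallskip
For the last assertion of the theorem, suppose the oracle's power tends to one. Part (a) rules out any bounded subsequence of $\Psi(\mu)$, so (b) applies. \qed

\subsection{Proof of Theorem 4}
We first show that for each $K>1$ there are $c_K,C_K>0$ such that every class $\Theta$ admits a contrast $G$ with
\begin{equation}\label{eq:sep}
\Delta_G(K\nu)\ge c_K\sqrt{D(\Theta)}-C_K\qquad\text{for all }\nu\in\Theta .
\end{equation}
Write $D=D(\Theta)$ and $k=\sqrt K$. We may assume that $D$ exceeds a large constant depending on $K$, since otherwise $G=0$ works.

Let $\Theta_0\subset\Theta$ be finite and symmetric. Let $\Pi$ minimize $D(\Pi)$ among priors on $\Theta_0$. By convexity it can be taken symmetric, and then $h=\log(dP_\Pi/dP_0)$ is even and convex. Differentiating $D(\Pi)$ in the direction of a point mass gives
\[
Eh(\nu+\xi)\ge D(\Pi)\ge D\qquad(\nu\in\Theta_0).
\]
Let $J(z,t)=\Phi^{-1}[P\{h(z+\xi)\le t\}]$. Markov's inequality gives $P\{h(\xi)>t\}\le e^{-t}$, so $J(0,t)\ge\sqrt t$ for $t\ge D/2$.

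Suppose $J(k\nu,D/2)\ge0$ for some $\nu\in\Theta_0$. Then (G2) gives $J(\nu,t)\ge(1-1/k)\sqrt t$ for all $t\ge D/2$. Integrating the tail,
\[
Eh(\nu+\xi)\le D/2+2(1-1/k)^{-2}<D,
\]
a contradiction. Hence $P\{h(k\nu+\xi)>D/2\}>1/2$ for all $\nu\in\Theta_0$.

Put $s=\sqrt{K-1}$ and define
\[
G(z)=s\,\Phi^{-1}\big[P\{h((z+s\xi)/k)>D/2\}\big].
\]
This function is finite and even, and it is convex by (G2). It is $1$-Lipschitz by the Neyman--Pearson lemma for two Gaussian shifts. Since $1+s^2=k^2$,
\[
E\Phi\{G(\xi)/s\}\le e^{-D/2},\qquad E\Phi\{G(K\nu+\xi)/s\}>1/2 .
\]
By (G1), each of $G(\xi)$ and $G(K\nu+\xi)$ is within $2$ of its mean with probability at least $3/4$. For large $D$, it follows that $EG(\xi)\le2-s\sqrt{D/2}$ and $EG(K\nu+\xi)\ge-2-s$. This proves \eqref{eq:sep} on $\Theta_0$, with constants depending only on $K$.

Subtracting a constant, we may assume $G(0)=0$. Such contrasts form a compact set under locally uniform convergence, and $G\mapsto\Delta_G(K\nu)$ is continuous on it. The finite intersection property extends \eqref{eq:sep} to all of $\Theta$.

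\smallskip
(a) The first claim follows from Lemma~\ref{lem:lower} by taking the infimum over priors. The second follows from Lemma~\ref{lem:upper}(a) and \eqref{eq:sep} with $K=2$.

(b) Assume (iv) and fix $K>1$. Apply \eqref{eq:sep} to $K^{1/3}\Theta$ with factor $K^{1/3}$. This gives contrasts with $\inf_{\nu\in\Theta}\Delta_G(K^{2/3}\nu)\to\infty$. Thresholding $G$ gives (i), by (G1) and \eqref{eq:scale}. Lemma~\ref{lem:upper}(b), applied to arbitrary sequences $\mu\in K\Theta$, gives (ii) and (iii).

If (iv) fails, there are $K>1$, a subsequence, and priors $\Pi$ on $\Theta$ with $D(K\Pi)$ bounded. Let $\ell=dP_{\sqrt K\Pi}/dP_0$. The second bound in \eqref{eq:hyper}, with $\rho=K^{-1/2}$, shows that $-E\log\ell(\xi)$ is bounded. Since $E\{\log\ell(\xi)\}_+\le1$, the variable $1/\ell(\xi)$ is bounded in probability. By (C), statements (ii) and (iii) fail at $\sqrt K$. The inequality used to prove (C), applied to $P_0$ and $P_{\sqrt K\Pi}$, shows that (i) fails there too. \qed

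\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Acharya, J., Das, H., Jafarpour, A., Orlitsky, A., and Pan, S. (2011). Competitive closeness testing. \emph{Proceedings of the 24th Conference on Learning Theory}.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proceedings of the American Mathematical Society}, 6.

Andrews, D. W. K., Marmer, V., and Yu, Z. (2019). On optimal inference in the linear IV model. \emph{Quantitative Economics}, 10.

Andrews, D. W. K., Moreira, M. J., and Stock, J. H. (2006). Optimal two-sided invariant similar tests for instrumental variables regression. \emph{Econometrica}, 74.

Andrews, D. W. K. and Stock, J. H. (2007). Testing with many weak instruments. \emph{Journal of Econometrics}, 138.

Banks, J., Moore, C., Vershynin, R., Verzelen, N., and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Transactions on Information Theory}, 64.

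Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli}, 8.

Belloni, A., Chen, D., Chernozhukov, V., and Hansen, C. (2012). Sparse models and methods for optimal instruments with an application to eminent domain. \emph{Econometrica}, 80.

Bickel, P. J. and Ritov, Y. (1987). Efficient estimation in the errors in variables model. \emph{Annals of Statistics}, 15.

Borell, C. (1982). Positivity improving operators and hypercontractivity. \emph{Mathematische Zeitschrift}, 180.

Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Cai, T. T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. \emph{IEEE Transactions on Information Theory}, 60.

Chao, J. C. and Swanson, N. R. (2005). Consistent estimation with a large number of weak instruments. \emph{Econometrica}, 73.

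Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Annals of Statistics}, 32.

Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. \emph{Econometrica}, 65.

Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Mathematica Scandinavica}, 53.

Gross, L. (1975). Logarithmic Sobolev inequalities. \emph{American Journal of Mathematics}, 97.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Hu, S., Huang, J., Chen, H., and Chan, H. P. (2023). Likelihood scores for sparse signal and change-point detection. \emph{IEEE Transactions on Information Theory}, 69.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Mathematical Methods of Statistics}, 6.

Kwapie\'n, S. (1994). A remark on the median and the expectation of convex functions of Gaussian vectors. In \emph{Probability in Banach Spaces, 9}. Birkh\"auser.

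Lindsay, B. G. (1985). Using empirical partially Bayes inference for increased efficiency. \emph{Annals of Statistics}, 13.

Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. \emph{Review of Economic Studies}, 89.

Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. \emph{Econometrica}, 71.

Moreira, M. J., Ridder, G., and Sharifvaghefi, M. (2026). Power bounds and efficiency loss for asymptotically optimal tests in IV regression. arXiv:2603.21004.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206. Springer.

Pratt, J. W. (1961). Length of confidence intervals. \emph{Journal of the American Statistical Association}, 56.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. \emph{Proceedings of the Second Berkeley Symposium}.

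Wang, S. and Kang, H. (2019). Weak-instrument robust tests in two-sample summary-data Mendelian randomization. arXiv:1909.06950. Published in \emph{Biometrics}, 78 (2022).

Zhao, Q., Chen, Y., Wang, J., and Small, D. S. (2019). Powerful three-sample genome-wide design and robust statistical inference in summary-data Mendelian randomization. \emph{International Journal of Epidemiology}, 48. arXiv:1804.07371.

\endgroup
\end{document}
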